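# Validation Gates Make JPDA Harder to Approximate: Bounds under rETH for a Bounded Region in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Markov chain Monte Carlo data association (MCMCDA) algorithm of Oh and Sastry estimates the probabilities required by joint probabilistic data association (JPDA) to accuracy $\epsilon$ at a cost of about $\epsilon^{-2}$. We ask how far this can be improved. Fix the sensor parameters, a bounded surveillance region in dimension $d$, and a range for the innovation covariances. Let the numbers of targets and observations be arbitrary, let $n$ be the input length, and let $L=\log(1/\epsilon)$. For $d\ge2$, assuming the randomized exponential time hypothesis (rETH), we prove that JPDA with validation gates has no algorithm with running time $n^{O(1)}\epsilon^{-c}$, for some $c>0$. When the gates are removed, we give a deterministic algorithm with running time $n^{O(1)}\exp(O(L^{d/(d+1)}))$, which is subpolynomial in $1/\epsilon$. Under rETH, the exponent $d/(d+1)$ is optimal for every $d\ge1$.

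## I. INTRODUCTION

A tracker that receives unlabeled observations must weigh the possible ways of assigning them to targets. JPDA [2] does so through the posterior probability $\beta_{jk}$ that observation $j$ came from target $k$. To save work, it first discards each pair in which the observation falls outside an ellipsoid around the target, called the validation gate. Exact evaluation remains intractable in general because of its relation to the permanent [3], [4].

In [1], Oh and Sastry adapt the matching chain of Jerrum and Sinclair [5] to the gated posterior and prove that it mixes in polynomial time (see also [6]). Sampling of matchings has since become faster [7], and in [8] near-linear mixing is proved on every simple graph at fixed activity. Averaging samples still costs a factor $\epsilon^{-2}$. In [9], the exponent 2 is reduced by a constant for several spin systems of bounded degree.

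Deterministic methods are also available. In [10], matchings in graphs of bounded degree are counted in time polynomial in $1/\epsilon$. For dense matrices, a quasipolynomial algorithm is given in [11] and a fully polynomial one in [12]. In [13], permanents of fixed rank are computed in polynomial time. Taylor truncation of a Gaussian kernel needs rank about $L^d$, however, so this does not beat sampling when $d\ge2$. On the negative side, exponential lower bounds for the permanent are proved in [14]. They concern freely chosen matrices, whereas the weights in JPDA are dictated by geometry.

The main contribution of this paper is a pair of lower bounds and an algorithm, all for fixed sensor parameters, a fixed covariance range and a bounded region. Under rETH and for $d\ge2$, the polynomial dependence of MCMCDA on $1/\epsilon$ is unavoidable for the gated posterior. The obstacle is the gate itself. For the ungated posterior, the dependence on accuracy is $\exp(L^{d/(d+1)\pm o(1)})$, with the lower bound again under rETH. To our knowledge, neither this separation nor a worst-case algorithm subpolynomial in $1/\epsilon$ for ungated scans of arbitrary density has appeared before.

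Several tools are borrowed. Expanding a permanent around its matrix scaling appears in [12] and [15]. Bounding such an expansion through complex Gaussians appears in [16], and low-rank expansion of Gaussians in [17]. Lemma 3 is a case of the capacity inequalities of [18] and [19]. The use of power sums to encode matchings follows [20]. Our algorithm truncates the expansion at a separate order for each singular value. Our ungated lower bound uses an encoding of nearly linear size, which is what makes the exponents meet.

Section II defines the two problems and Section III states the complexity assumption. Section IV gives the algorithm and Section V the theorems. Section VI constructs a hard scan. The proofs are in the Appendix.

## II. JOINT PROBABILISTIC DATA ASSOCIATION

We fix the following rational parameters:

- the measurement dimension $d$;
- the detection probability $0<p_{\rm d}<1$ and the false alarm rate $\lambda_f>0$;
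- the gate threshold $\delta>0$;
- covariance bounds $0<b_1<b_2$;
- a radius $r\ge2\sqrt{\delta b_2}$.

The surveillance region $\mathcal R\subset\mathbb R^d$ is the ball of radius $r$ about the origin. Constants $c,C$ and those in $O(\cdot)$ may depend on these parameters.

A *scan* consists of $K$ targets and a list of $N$ observations $y^j\in\mathcal R$, with repetitions allowed. Target $k$ has a predicted observation $\hat y^k\in\mathcal R$ and an innovation covariance $B^k$ with eigenvalues in $[b_1,b_2]$. The data are rational, and $n\ge K+N$ is their length in bits. Put
$$\rho_{kj}=(y^j-\hat y^k)^T(B^k)^{-1}(y^j-\hat y^k),\qquad 
w_{kj}=\frac{p_{\rm d}}{\lambda_f(1-p_{\rm d})}\,\frac{e^{-\rho_{kj}/2}}{\sqrt{(2\pi)^d\det B^k}}. \tag{1}$$
The *ungated problem* uses these weights. The *gated problem*, which is the one treated in [1], replaces $w_{kj}$ by zero unless $\rho_{kj}<\delta$.

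A joint association event $\omega$ is a matching between targets and observations. Its posterior probability is proportional to the product of its weights. Hence
$$Z=\sum_\omega\prod_{(k,j)\in\omega}w_{kj},\qquad \beta_{jk}=w_{kj}Z^{(k,j)}/Z, \tag{2}$$
where $Z^{(k,j)}$ is the same sum with target $k$ and observation $j$ deleted.

Let $0<\epsilon\le1/10$ and $L=\log(1/\epsilon)$. An algorithm *solves* either problem if, given a scan and $\epsilon$, it returns all $\beta_{jk}$ within additive error $\epsilon$ with probability at least $2/3$. In our setting the likelihood ratio bound $R$ of [1] is a constant. By [1, Theorem 2] and Hoeffding's inequality, MCMCDA solves the gated problem in time $n^{O(1)}\epsilon^{-2}L^{O(1)}$.

## III. THE EXPONENTIAL TIME HYPOTHESIS

The hypothesis rETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$.

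Throughout, $H$ is a bipartite graph of maximum degree three with $m$ vertices on each side. We write $\mathrm{pm}(H)\le3^m$ for its number of perfect matchings.

**Theorem 1** ([14, Theorem 1.3(iii)]): *Under rETH there is $c_0>0$ such that no bounded-error randomized algorithm computes $\mathrm{pm}(H)$ in time $O(2^{c_0m})$.*

In [14], the result is phrased as excluding time subexponential in the number of edges of a bipartite graph. Its proof, by isolation, sparsification and a reduction of linear size, gives the form with a constant. To bound the degree, repeatedly replace a vertex of degree at least four by a path on three vertices, attaching two of its edges to one end and the rest to the other. This preserves bipartiteness and the count, and keeps the size linear.

We also use a standard identity. For a $K\times N$ matrix $M$, let $\Pi(M)=\sum_\iota\prod_kM_{k,\iota(k)}$, summed over injections $\iota$ from rows to columns. Möbius inversion over the set partitions $\mathcal P$ of the rows gives
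$$\Pi(M)=\sum_{\mathcal P}\prod_{I\in\mathcal P}(-1)^{|I|-1}(|I|-1)!\,p_I,\qquad p_I=\sum_j\prod_{k\in I}M_{kj}. \tag{3}$$

## IV. SPECTRAL DATA ASSOCIATION ALGORITHM

This section treats the ungated problem. By (2), it suffices to approximate $Z$ in relative error, and we may assume $K,N\ge1$. All weights lie between two positive constants $w_{\min}$ and $w_{\max}$. Put $\Lambda=(K+N)w_{\max}$.

We first find $u\in(0,1]^K$ and $v\in(0,1]^N$ with
$$u_k=\Big(1+\sum_jw_{kj}v_j\Big)^{-1},\qquad v_j=\Big(1+\sum_kw_{kj}u_k\Big)^{-1}. \tag{4}$$
In the coordinates $(\log u,\log v)$, the right sides contract the maximum norm by the factor $\Lambda/(1+\Lambda)$. Thus a solution exists and iteration finds it. Define
$$P_{kj}=u_kw_{kj}v_j,\qquad \mu=\sum_{k,j}P_{kj},\qquad Z_*=\frac{e^{-\mu}}{\prod_ku_k\prod_jv_j}.$$
The row sums of $P$ are $1-u_k$ and its column sums are $1-v_j$.

Take a singular value decomposition $P=X\Sigma Y^T$, where $X,Y$ have orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_0,\sigma_1,\dots)$ is nonincreasing. With $\psi(z)=(1+z)e^{-z}$, define
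$$f(z)=\prod_k\psi((Xz)_k)=\sum_\alpha f_\alpha z^\alpha,\qquad g(z)=\prod_j\psi((Yz)_j)=\sum_\alpha g_\alpha z^\alpha,$$
where $\alpha$ ranges over multi-indices. Finally, assign the costs
$$\nu_0=c_1/(K+N),\qquad \nu_i=c_1\lceil i^{1/d}\rceil\quad(i\ge1),$$
where $c_1>0$ is the rational constant of Lemma 4.

> **Algorithm 1** (ungated normalizing constant)
> 1. Solve (4) and decompose $P$.
> 2. Set $T=\lceil\log(C(K+N)/\epsilon)\rceil$ and $\Gamma=\{\alpha:\sum_i\nu_i\alpha_i\le T\}$.
> 3. Multiply out $f$ and $g$ one factor at a time, discarding monomials outside $\Gamma$.
> 4. Return $\hat Z=Z_*\sum_{\alpha\in\Gamma}\alpha!\,\sigma^\alpha f_\alpha g_\alpha$.

## V. ANALYSIS

All theorems refer to the fixed parameters of Section II. We begin with the problem that MCMCDA solves.

**Theorem 2:** *Assume rETH and let $d\ge2$. There is $c>0$ such that:*

*(i) No algorithm solves the gated problem in time $n^{O(1)}\epsilon^{-c}$. This holds even if each gate contains at most two observations and each observation lies in at most three gates.*

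*(ii) No algorithm solves the gated problem in time $n^{O(1)}\exp(cL/\log L)$, even if all targets of a scan share one covariance $bI$ with $b\in[b_1,b_2]$.*

*Remark 1:* By (i), the exponent 2 in the cost of MCMCDA can at best be replaced by another positive constant. This applies to every algorithm, however narrow the interval $[b_1,b_2]$ is. It also applies to the "good" estimates of [1, Theorem 3], since $\epsilon_1=\epsilon_2=\epsilon/2$ gives additive error $\epsilon$.

The next theorem needs no complexity assumption.

**Theorem 3:** *For every $d\ge1$, all ungated probabilities $\beta_{jk}$ can be computed deterministically within relative error $\epsilon$ using $n^{O(1)}\exp(O(L^{d/(d+1)}))$ bit operations.*

**Theorem 4:** *Assume rETH and let $d\ge1$. There is $c>0$ such that no algorithm solves the ungated problem in time $n^{O(1)}\exp(cL^{d/(d+1)}/\log^2L)$. This holds even if all targets of a scan share one covariance $bI$ with $b\in[b_1,b_2]$.*

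*Remark 2:* In the plane, under rETH, the cost of accuracy is therefore $\exp(\Theta(L))$ with gates and $\exp(L^{2/3\pm o(1)})$ without them. The two problems have different answers. The easier one is the exact single-scan posterior, which the gates were introduced to approximate.

*Remark 3:* These are worst-case asymptotic statements. The hard scans have size polynomial in $L$. The constants in Theorem 3 grow quickly with $r$, and we make no claim about practical running times.

## VI. A HARD SCAN

We now build the configuration behind Theorem 2(i). Fix rationals $0<t_1<t_2$ and $0<\kappa<1$ with $b_1\le(1-\kappa)^2t_1^2$ and $(1+\kappa)^2t_2^2\le b_2$.

A *template* is a rational list of targets and observations whose points have norm at most $2\sqrt\delta$, and whose covariances have determinant 1 and eigenvalues in $[(1-\kappa)^2,(1+\kappa)^2]$. Multiplying its points by a rational $t\in[t_1,t_2]$ and its covariances by $t^2$ gives a scan with the same $\rho_{kj}$.

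We work in the first two coordinates. In any others, points are zero and covariances are the identity. Choose a rational $h=\Theta(1/m)$ with $h\le\kappa\sqrt\delta/(2m)$, and then a rational $a>0$ with $\delta-h^2<a^2<\delta$. Both need $O(\log m)$ bits, and $mh\le\kappa a$.

Represent left vertex $i$ of $H$ by the observation $(-a,ih)$ and right vertex $j$ by $(a,jh)$, for $1\le i,j\le m$. For $0\le i,j\le m$, define a target $T_{ij}$ by
$$\hat y=\Big(0,\frac{(i+j)h}2\Big),\qquad B=SS^T,\qquad S=\begin{pmatrix}1&0\\ \frac{(j-i)h}{2a}&1\end{pmatrix}.$$
The shear is at most $\kappa/2$ in absolute value, so the template conditions hold.

Applying $S^{-1}$ to the innovation of left observation $i'$ gives $(-a,(i'-i)h)$. For right observation $j'$ it gives $(a,(j'-j)h)$. Hence the gate of $T_{ij}$ contains exactly left observation $i$ and right observation $j$, both with $\rho=a^2$. Here index 0 stands for no observation.

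Include $T_{ij}$ for each edge $ij$ of $H$. Add copies of $T_{i0}$ and $T_{0j}$ until every observation lies in exactly three gates. Then $N=2m$ and $K\le6m$.

Let $\Psi(z)=\sum_\omega z^{|\omega|}$ count the events that respect the gates. To evaluate it, let every observation choose either nothing or one of its three gates. The result is an event unless both ends of some edge $ij$ choose $T_{ij}$. Such collisions can occur together only on disjoint edges. Inclusion–exclusion over the matchings $F$ of $H$ therefore gives
$$\Psi(z)=\sum_F(-z^2)^{|F|}(1+3z)^{2m-2|F|},\qquad\text{so}\qquad \Psi(-1/3)=(-1/9)^m\,\mathrm{pm}(H). \tag{5}$$
Identities of this kind for subdivided graphs are known [21].

## VII. CONCLUSIONS

For fixed parameters and a bounded region of dimension at least two, rETH implies that gated JPDA costs a positive power of $1/\epsilon$, as MCMCDA does. Without gates, the logarithm of this cost is $L^{d/(d+1)}$ up to a factor $O(\log^2L)$. We have not determined the best power of $1/\epsilon$ for the gated problem, which lies between a positive constant and 2. The gated problem on the line is also not settled here.

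## VIII. APPENDIX

Each reduction below makes polynomially many calls to a solver. By repeating calls and taking medians, all answers are correct together with probability at least $2/3$.

### A. Proof of Theorem 2

For a template, let
$$\Phi(x)=\sum_\omega x^{|\omega|}\prod_{(k,j)\in\omega}e^{-\rho_{kj}/2},$$
where only validated pairs are allowed in the gated problem. The following lemma applies to both problems.

**Lemma 1:** *Suppose each target of a template can be paired with at most $\Delta$ observations, where $\Delta\ge1$, and $\epsilon(C\Delta)^{K+2}\le1$. Then $K(K+1)$ solver calls at accuracy $\epsilon$ give every coefficient of $\Phi$ within $\epsilon(C\Delta)^{K+2}$. The calls are on dilations of the template with some targets deleted. Their lengths and the remaining work are polynomial in $L$ and the template length.*

*Proof:* By (1), dilation by $t$ gives $Z=\Phi(\lambda_0t^{-d})$, where $\lambda_0=p_{\rm d}(2\pi)^{-d/2}/(\lambda_f(1-p_{\rm d}))$.

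Let $Z_k$ be the normalizing constant when only the first $k$ targets are kept. In that scan,
$$1-\sum_j\beta_{jk}=Z_{k-1}/Z_k\ge(1+C\Delta)^{-1}.$$
One call gives this ratio within relative error $O(\Delta^2\epsilon)$. Since $Z_0=1$, multiplying the ratios gives $Z\le(1+C\Delta)^K$ within relative error $O(K\Delta^2\epsilon)$.

Do this for $K+1$ equally spaced values of $t$ spanning $[t_1,t_2]$. The nodes $x_i=\lambda_0t^{-d}$ are bounded and satisfy $|x_i-x_l|\ge c|i-l|/K$. Thus the coefficients of the $i$th Lagrange polynomial are at most
$$\frac{C^KK^K}{c^K\,i!\,(K-i)!}\le(2eC/c)^K$$
in absolute value. Interpolating $\Phi$, whose degree is at most $K$, proves the lemma after enlarging $C$. ∎

*Proof of (i):* For the template of Section VI we have $\Delta=2$ and $\Phi(x)=\Psi(xe^{-a^2/2})$. Take $\epsilon=2^{-C'm}$ with $C'$ large. Lemma 1 and rounding give the integer coefficients of $\Psi$ exactly, and (5) gives $\mathrm{pm}(H)$. A solver with time $n^{O(1)}\epsilon^{-c}$ does this in time $m^{O(1)}2^{cC'm}$. For $c<c_0/C'$, this contradicts Theorem 1. ∎

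*Proof of (ii):* This time the $K=2m$ vertices of $H$ become targets, with identity covariances. Let $\eta=\epsilon=2^{-\lceil C'm\log m\rceil}$, and let $a$ be rational with $|a-\sqrt\delta|\le\eta/10$. Place left target $i$ at $(i\eta-a,0)$ and right target $j$ at $(0,j\eta-a)$. Observations occupy the sites
$$\big((i'-\tfrac12)\eta,\ (j'-\tfrac12)\eta\big),\qquad 1\le i',j'\le m+1.$$
The distance from this site to left target $i$ is $a+(i'-i-\frac12)\eta+O(m^2\eta^2)$. So the site lies in that gate exactly when $i'\le i$. Likewise it lies in the gate of right target $j$ exactly when $j'\le j$.

Let $A$ be the biadjacency matrix of $H$, extended by zeros. Let $q$ be one of the first $m$ primes above $\max\{m,3\}$, and let $x\in\{0,\dots,m\}$. At site $(i',j')$, place between 1 and $q$ observations, their number being congruent to
$$x\,(A_{i'j'}-A_{i'-1,j'}-A_{i',j'-1}+A_{i'-1,j'-1})\pmod q.$$
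Then $N=m^{O(1)}$.

Let $M$ be the 0–1 validation matrix. For a set $I$ of targets, let $i$ and $j$ be its least left and right indices, with value $m+1$ if that side is absent. The sum over sites telescopes to $p_I\equiv xA_{ij}\pmod q$.

A partition that contributes to (3) modulo $q$ thus has both sides represented in every block. It has at most $m$ blocks, and exactly $m$ only if it is a perfect matching of $H$. Hence $\Pi(M)$ is congruent to a polynomial in $x$ of degree at most $m$, whose coefficient of $x^m$ is $(-1)^m\mathrm{pm}(H)$.

Every $\rho_{kj}$ equals $\delta+O(m\eta)$. The degree-$K$ coefficient of $\Phi$ is therefore $e^{-\delta K/2}\,\Pi(M)(1+O(m^2\eta))$. Since $\Pi(M)\le N^K=e^{O(m\log m)}$, Lemma 1 with $\Delta=N$ recovers this integer exactly when $C'$ is large.

Interpolation in $x$ gives $\mathrm{pm}(H)$ modulo $q$, and the Chinese remainder theorem gives $\mathrm{pm}(H)$. As $L/\log L=O(m)$, a small enough $c$ contradicts Theorem 1. ∎

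### B. Proof of Theorem 3

We need three lemmas. The first two hold for any positive weights.

**Lemma 2:** *We have $Z=Z_*\sum_\alpha\alpha!\,\sigma^\alpha f_\alpha g_\alpha$. Moreover, for any numbers $\theta_i\in[0,1)$,*
$$\sum_\alpha\alpha!\,\theta^\alpha|f_\alpha g_\alpha|\le\prod_i(1-\theta_i)^{-1}. \tag{6}$$

*Proof:* Let $\gamma$ have independent centered circular complex Gaussian entries with $\mathbb E|\gamma_i|^2=\sigma_i$. Distinct monomials in $\gamma$ are orthogonal, and $\mathbb E|\gamma^\alpha|^2=\alpha!\,\sigma^\alpha$. Hence the series equals $\mathbb E[f(\gamma)g(\bar\gamma)]$. Termwise integration is valid because the absolute series of $f$ and $g$ grow at most exponentially in $\|z\|$.

For real vectors $s,t$ we have $\mathbb Ee^{s\cdot\gamma+t\cdot\bar\gamma}=e^{s^T\Sigma t}$. Differentiating this identity shows that, for polynomials $F$ and $G$,
$$\mathbb E\big[F(\gamma)G(\bar\gamma)e^{s\cdot\gamma+t\cdot\bar\gamma}\big]=e^{s^T\Sigma t}\,\mathbb E\big[F(\gamma+\Sigma t)\,G(\bar\gamma+\Sigma s)\big].$$
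Take $s=-X^T\mathbf 1$ and $t=-Y^T\mathbf 1$. Then $s^T\Sigma t=\mu$, $X\Sigma t=u-\mathbf 1$ and $Y\Sigma s=v-\mathbf 1$. Consequently
$$\mathbb E[f(\gamma)g(\bar\gamma)]=e^\mu\,\mathbb E\Big[\prod_k\big(u_k+(X\gamma)_k\big)\prod_j\big(v_j+(Y\bar\gamma)_j\big)\Big].$$
By Wick's formula, the last expectation is a sum over matchings. A matched pair contributes $P_{kj}$, an unmatched target contributes $u_k$, and an unmatched observation contributes $v_j$. The sum is $Z\prod_ku_k\prod_jv_j$, which proves the identity.

For (6), note that
$$|\psi(z)|^2=(1+2\,\mathrm{Re}\,z+|z|^2)\,e^{-2\,\mathrm{Re}\,z}\le e^{|z|^2}.$$
Since $X$ has orthonormal columns, $|f(z)|^2\le e^{\|z\|^2}$. Giving $\gamma_i$ variance $\theta_i$ instead, we get
$$\sum_\alpha\alpha!\,\theta^\alpha f_\alpha^2=\mathbb E|f(\gamma)|^2\le\mathbb Ee^{\|\gamma\|^2}=\prod_i(1-\theta_i)^{-1}.$$
The same holds for $g$, and Cauchy–Schwarz gives (6). ∎

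**Lemma 3:** *$Z\ge Z_*$.*

*Proof:* We follow Gurvits's induction [18]. Put
$$F_0(z)=\prod_k\Big(1+\sum_jw_{kj}z_j\Big),\qquad F_j=(F_{j-1}+\partial_jF_{j-1})\big|_{z_j=0}.$$
Then $F_N=Z$. Each $F_j$ has nonnegative coefficients and a positive constant term.

Each $F_j$ is also stable, meaning nonzero when all its variables lie in the open upper half-plane. This is clear for $F_0$. For stable $F$, the ratio $\partial_jF/F$ is there a sum of terms with negative imaginary part, so it never equals $-1$. Thus $F+\partial_jF$ is stable. Substituting nonnegative real values preserves stability here, by Hurwitz's theorem and the positive constant term.

Fix positive $z_{j+1},\dots,z_N$, and let $p(z)$ be $F_{j-1}$ as a function of $z_j$. Its zeros are real and negative, so $p(z)\le p(0)e^{sz}$ for $z>0$, where $s=p'(0)/p(0)>0$. Write $a_j=1-v_j$. Choosing $z=a_j/s$ gives
$$\inf_{z>0}p(z)z^{-a_j}\le p(0)\,e^{a_j}(s/a_j)^{a_j}.$$
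The weighted AM–GM inequality gives $1+s\ge v_j^{-v_j}(s/a_j)^{a_j}$. Therefore
$$F_j=p(0)(1+s)\ge e^{-a_j}v_j^{-v_j}\inf_{z_j>0}F_{j-1}\,z_j^{-a_j}.$$
Iterating, and using $\sum_ja_j=\mu$,
$$Z\ge e^{-\mu}\prod_jv_j^{-v_j}\ \inf_{z>0}F_0(z)\prod_jz_j^{-a_j}.$$
Finally, AM–GM gives
$$1+\sum_jw_{kj}z_j=u_k^{-1}\Big(u_k+\sum_jP_{kj}\frac{z_j}{v_j}\Big)\ge u_k^{-1}\prod_j(z_j/v_j)^{P_{kj}}.$$
So the infimum is at least $\prod_ku_k^{-1}\prod_jv_j^{-a_j}$, and $Z\ge Z_*$ follows. ∎

The next lemma is where the absence of gates matters.

**Lemma 4:** *There is a constant $c_1>0$ such that every ungated scan has $\sigma_i\le e^{-3\nu_i}$ for all $i$.*

*Proof:* The row and column sums of $P$ are at most $\Lambda/(1+\Lambda)$. Hence $\sigma_0\le e^{-1/(1+\Lambda)}$, which settles $i=0$.

Suppose a matrix $w'$ of rank at most $i$ satisfies $|w_{kj}-w'_{kj}|\le\theta w_{kj}$ for all $k,j$. Scaling it by $u$ and $v$ gives a matrix of rank at most $i$ that differs from $P$ entrywise by at most $\theta P$. Hence $\sigma_i\le\theta\|P\|\le\theta$. The constant matrix with entries $w_{\min}$ thus gives $\sigma_1\le1-w_{\min}/w_{\max}$.

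By (1), $w_{kj}=\phi_k(y^j)$, where $\phi_k$ is entire and bounded by a constant on the complex ball of radius $3r$. Apply Cauchy's estimate to $z\mapsto\phi_k(zy)$ on $|z|\le3$. It shows that the Taylor terms of degree below $p$ approximate $\phi_k$ on $\mathcal R$ within $C3^{-p}$. These terms involve at most $p^d$ monomials in $y$, so they form a matrix of rank at most $p^d$.

It follows that $\sigma_i\le C3^{-\lfloor i^{1/d}\rfloor}/w_{\min}$. This proves the claim for all $i$ above a constant. The bound on $\sigma_1$ covers the remaining $i\ge1$ if $c_1$ is small. ∎

We now prove Theorem 3, using only $\sigma_i\le e^{-2\nu_i}$.

*Error.* Put $\theta_i=e^{-\nu_i}$. For $\alpha\notin\Gamma$ we have $\sigma^\alpha\le e^{-T}\theta^\alpha$. Lemmas 2 and 3 give
$$\frac{|\hat Z-Z|}{Z}\le e^{-T}\prod_i(1-e^{-\nu_i})^{-1}=O\big((K+N)e^{-T}\big).$$
This is at most $\epsilon/10$ for a suitable constant in $T$.

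*Number of terms.* For any $s>0$,
$$|\Gamma|\le(1+T/\nu_0)\,e^{sT}\prod_{i\ge1}(1-e^{-s\nu_i})^{-1}.$$
The logarithm of the product is at most $\int_0^\infty-\log(1-e^{-sc_1x^{1/d}})\,dx=O(s^{-d})$. Take $s=T^{-1/(d+1)}$. Since $T=O(L+\log n)$,
$$|\Gamma|\le n^{O(1)}\exp(O(L^{d/(d+1)})).$$
The set $\Gamma$ is closed under decreasing coordinates, so Step 3 gives the correct coefficients. The coefficient of $z^\alpha$ in a factor $\psi(x\cdot z)$ is $(-1)^{|\alpha|}(1-|\alpha|)x^\alpha/\alpha!$. Each of the $K+N$ multiplications needs at most $|\Gamma|^2$ products of coefficients.

*Precision.* Iterating (4) gives a rational matrix $P'$ within $2^{-p}$ of $P$ entrywise, in time polynomial in $n$ and $p$. Define $u',v'$ as one minus its row and column sums. They solve (4) exactly for the weights $P'_{kj}/(u'_kv'_j)$.

Since $u_k,v_j\ge1/(1+\Lambda)$, these weights and their normalizing constant are within relative error $n^{O(1)}2^{-p}$ of the originals. The singular values move by at most $n2^{-p}$. For $p$ polynomial in $n$ and $L$, Lemma 4 therefore still gives $\sigma_i(P')\le e^{-2\nu_i}$, and we run the algorithm on $P'$.

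A singular value decomposition of a rational matrix can be computed to polynomially many bits in polynomial time. All $\alpha\in\Gamma$ have polynomial degree, and the absolute coefficients of each factor sum to $e^{O(n)}$. Hence Steps 3 and 4 amplify rounding errors by at most $\exp((nL)^{O(1)})$, and polynomially many bits suffice.

Applying the algorithm to $Z$ and to every $Z^{(k,j)}$ in (2) completes the proof. ∎

### C. Proof of Theorem 4

We first encode $H$ by sums of small integers.

**Lemma 5:** *In polynomial time one can find $K=O(m\log m)$ positive integers $\ell_k=O(m\log^2m)$ and a set $\mathcal S$ with the following property. The index sets $I$ with $\sum_{k\in I}\ell_k\in\mathcal S$ all have two elements, and they are the edges of a graph on $\{1,\dots,K\}$ with $\mathrm{pm}(H)$ perfect matchings.*

*Proof:* Number each side of $H$ from 0 to $m-1$. Give vertex $i$ the ports $3i,3i+1,3i+2$, and give each edge its own port at each end. Let $Q$ be the least power of two with $Q\ge3m$.

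By Beneš's theorem [22], every permutation of $\{0,\dots,Q-1\}$ factors, in polynomial time, into $J=2\log_2Q-1$ permutations, each of which can change only one prescribed binary digit. Extend the map from left ports to right ports to a permutation and factor it. Each edge receives positions $x_0,\dots,x_J$, leading from its left port to its right port, with
$$x_t-x_{t-1}=e_tD_t,\qquad e_t\in\{-1,0,1\}.$$
Here $D_t$ does not depend on the edge, and distinct edges have distinct positions at every $t$.

Name vertices by a class and a position, and replace edge $ij$ by the path
$$(\mathsf{left},3i),\ (0,x_0),\ ((1,e_1),x_0),\ (1,x_1),\ \dots,\ ((J,e_J),x_{J-1}),\ (J,x_J),\ (*,x_J),\ (\mathsf{right},3j).$$
Each path has $2J+2$ inner vertices. This number is even, so the resulting bipartite graph has $\mathrm{pm}(H)$ perfect matchings.

Because positions are distinct at every $t$, two of its vertices are adjacent exactly when they fit a row of this table.

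| First class | Second class | Second position minus first |
|---|---|---|
| $\mathsf{left}$ | $0$ | $0$, $1$ or $2$ |
| $t-1$ | $(t,e)$ | $0$ |
| $(t,e)$ | $t$ | $eD_t$ |
| $J$ | $*$ | $0$ |
| $\mathsf{right}$ | $*$ | $0$, $1$ or $2$ |

Each class lies on one side of the bipartition. Number the classes from 0 to $\chi-1$, where $\chi=O(\log m)$, and put $U=2Q\chi^2$. Give the labels
$$4U+2Qi+x\qquad\text{and}\qquad 7U+2Q\chi i'+Q-x'$$
to a first-side vertex of class $i$ and position $x$, and to a second-side vertex of class $i'$ and position $x'$, respectively.

The labels lie in $[4U,5U)$ and $[7U,8U)$. A set of labels has its sum in $[11U,12U)$ exactly when it consists of one label from each side. That sum determines $i$, $i'$ and $x-x'$, and hence adjacency. Let $\mathcal S$ be the set of label sums of edges. ∎

*An integer that encodes the count.* Let $s=O((m\log^2m)^{1/d})$ be an integer with $s^d>\max_k\ell_k$. Let $\alpha_k\in\{0,\dots,s-1\}^d$ be the base-$s$ digits of $\ell_k$. The map $\mathrm{val}(\alpha)=\sum_l\alpha^{(l)}s^{l-1}$ is additive, and $\mathrm{val}(\alpha_k)=\ell_k$.

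Fix a rational $\tau>0$ with $d\tau^2\le\delta$. Put $D=Ks$ and $G=\lceil sD/\tau^2\rceil$. Let $q$ be one of the first $m$ primes above $\max\{D,3\}$.

Consider the matrix $(\zeta^\alpha)$ indexed by $\zeta\in\{G,\dots,G+D\}^d$ and $\alpha\in\{0,\dots,D\}^d$. It is a tensor power of a Vandermonde matrix and is invertible modulo $q$. By solving a linear system, we can list each grid point between 1 and $q$ times so that the list $\zeta_1,\dots,\zeta_N$ satisfies
$$\sum_j\zeta_j^\alpha\equiv-\mathbf 1[\mathrm{val}(\alpha)\in\mathcal S]\pmod q\qquad\text{for all }\alpha\in\{0,\dots,D\}^d.$$
Here $N=m^{O(1)}$.

Put $M_{kj}=\zeta_j^{\alpha_k}$. By Lemma 5, only perfect matchings survive in (3) modulo $q$, and each contributes 1. Thus
$$\Pi(M)\equiv\mathrm{pm}(H)\pmod q,\qquad \log\Pi(M)=O(Ks\log m).$$

*Reading this integer from scans.* Define, with coordinatewise logarithms,
$$\hat y^k=\tau\alpha_k/s,\qquad y^j=(s/\tau)\log(\zeta_j/G).$$
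These points lie in $[0,\tau]^d$, and $\exp(\hat y^k\cdot y^j)=M_{kj}G^{-|\alpha_k|}$.

For $\theta\in[1,2]$, use predicted observations $\hat y^k/\theta$, observations $\theta y^j$ and identity covariances. Apart from rounding, this is a template. Multiply the degree-$K$ coefficient of its polynomial $\Phi$ by the known factor
$$\prod_kG^{|\alpha_k|}\exp\big(\|\hat y^k\|^2/(2\theta^2)\big)=e^{O(Ks\log m)}.$$
The result is $F(\theta^2)$, where
$$F(x)=\sum_\iota\prod_kM_{k,\iota(k)}\exp\big(-x\|y^{\iota(k)}\|^2/2\big).$$

We want $F(0)=\Pi(M)$. All terms are positive, so $|F^{(p)}(x)|\le\Pi(M)(\delta K/2)^p$ for $x\ge0$. Interpolate $F$ at the $p$ nodes $x_i=(1+i/p)^2\le4$, for $1\le i\le p$. The remainder at zero is at most $\Pi(M)(2\delta K)^p/p!$. This is below $1/8$ for a suitable $p=O(Ks\log m)$.

Since $|x_i-x_l|\ge2|i-l|/p$, errors in the values $F(x_i)$ are amplified by at most
$$\sum_{i=1}^p\frac{(2p)^{p-1}}{(i-1)!\,(p-i)!}\le(4e)^p.$$
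It therefore suffices to know each required coefficient of $\Phi$ within $e^{-CKs\log m}$, for a large constant $C$. Round the observation coordinates down to $O(Ks\log m)$ bits, which keeps the rounding error within half this tolerance. Lemma 1 with $\Delta=N$ then supplies the coefficients once $L\ge C'Ks\log m$. So we may take
$$L=\Theta\big((m\log^2m)^{1+1/d}\big).$$

Rounding gives $\Pi(M)$ exactly, and the $m$ primes determine $\mathrm{pm}(H)$. The number and lengths of the calls are polynomial in $m$, and $L^{d/(d+1)}/\log^2L=O(m)$. A solver with the stated running time and small enough $c$ would contradict Theorem 1. ∎

## REFERENCES

[1] S. Oh and S. Sastry, "A polynomial-time approximation algorithm for joint probabilistic data association," in *Proc. American Control Conference*, 2005.

[2] Y. Bar-Shalom and T. Fortmann, *Tracking and Data Association*. Academic Press, 1988.

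[3] J. Collins and J. Uhlmann, "Efficient gating in data association with multivariate Gaussian distributed states," *IEEE Trans. Aerospace and Electronic Systems*, vol. 28, 1992.

[4] L. Valiant, "The complexity of computing the permanent," *Theoretical Computer Science*, vol. 8, 1979.

[5] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Computing*, vol. 18, 1989.

[6] S. Oh, S. Russell, and S. Sastry, "Markov chain Monte Carlo data association for multi-target tracking," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[7] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang, "Faster mixing of the Jerrum-Sinclair chain," arXiv:2504.02740, 2025.

[8] T. Miao and Y. Yin, "Sampling matchings in near-linear time," arXiv:2609.21936, 2026.

[9] X. Chen, Z. Chen, K. Liu, and X. Zhang, "Subquadratic counting via perfect marginal sampling," arXiv:2604.02235, 2026.

[10] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali, "Simple deterministic approximation algorithms for counting matchings," in *Proc. STOC*, 2007.

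[11] A. Barvinok, "Approximating permanents and hafnians," *Discrete Analysis*, 2017.

[12] Z. Yi, "Diffuse Gaussian truncation for deterministic approximate counting," arXiv:2609.04079, 2026.

[13] A. Barvinok, "Two algorithmic results for the traveling salesman problem," *Mathematics of Operations Research*, vol. 21, 1996.

[14] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén, "Exponential time complexity of the permanent and the Tutte polynomial," *ACM Trans. Algorithms*, vol. 10, 2014.

[15] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," *J. Statistical Computation and Simulation*, vol. 84, 2014.

[16] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[17] L. Greengard and J. Strain, "The fast Gauss transform," *SIAM J. Scientific and Statistical Computing*, vol. 12, 1991.

[18] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all," *Electronic J. Combinatorics*, vol. 15, 2008.

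[19] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," in *Proc. STOC*, 2017.

[20] R. Curticapean, N. Limaye, and S. Srinivasan, "On the VNP-hardness of some monomial symmetric polynomials," in *Proc. FSTTCS*, 2022.

[21] W. Yan and Y.-N. Yeh, "On the matching polynomial of subdivision graphs," *Discrete Applied Mathematics*, vol. 157, 2009.

[22] V. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
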